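# Spare Capacity Destabilizes Exponential Weights in Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the queueing game of Baudin, Scarsini and Venel. Each of $I\ge3$ players receives one job per period, the server has $L$ slots per period, and late jobs are fined and carried over. We ask whether spare capacity helps players who learn with the ordinary exponential weight algorithm. For every constant learning rate and every sufficiently large penalty schedule, the number of jobs is almost surely bounded if $L=I$ and almost surely unbounded if $L>I$. The same holds for a general class of noisy follow-the-leader rules. The instability consists of bursts, between which the backlog clears. If the penalty is $k^p$ when $k$ jobs are present, bursts at time $t$ have size $O(t^{1/(p+1)})$. For three players, four slots and large $p$, this order is attained with positive probability. One bit of information about a player's own backlog restores stability.

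## 1 Introduction

The usual remedy for a congested queue is more capacity. When the users are selfish learners, the literature that starts with Gaitonde and Tardos (2020) asks how much extra capacity compensates for their lack of coordination.

Baudin et al. (2023) introduced a model in which players choose when to join a queue that closes at a deadline. Joining early is costly, and late jobs are fined and return in the next period. They proved that, with spare capacity and a large penalty, the number of jobs is almost surely bounded if each player runs a separate copy of the exponential weight algorithm (EWA) for every size of its backlog. They also defined the ordinary EWA for their game, but did not analyze it.

We ask how much spare capacity the ordinary algorithm needs. It turns out to be stable exactly when there is none.

### 1.1 Our contribution

Theorem 8 shows that EWA is stable if and only if the number of slots equals the number of players. With one spare slot, or any greater number, the backlog is almost surely unbounded. Raising the penalty does not prevent this.

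Without spare capacity, the backlog created by the first late job can never be absorbed, and this permanent congestion teaches everybody to come as early as possible. With spare capacity, the backlog is always cleared. Caution then stops paying, and the players drift toward the deadline until they overload the server again.

Stability here means almost sure boundedness, as in Baudin et al. (2023). The time average of the backlog does remain bounded. Nevertheless, Theorem 9 shows that the bursts can be polynomially large, and that our upper bound on their size cannot be improved in general.

Finally, Proposition 13 shows that the system is stable at every capacity if each player learns separately on the periods in which it holds at least $I$ jobs.

### 1.2 Related literature

The closest work is Baudin et al. (2023), whose learning theorem concerns the multi-level algorithm with $L>I$. They ask in general which stability properties depend on the algorithm. Their Theorem 9 sums the players' gains from deviating to the earliest time, and our Lemma 5 develops that idea. Rivera et al. (2018) studied the one-shot game with one job per player and showed that it has no pure equilibrium. Lemma 6 is a version of this fact.

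For learners who choose among servers, Gaitonde and Tardos (2020), Abel et al. (2025) and Palma Foster and Tardos (2026) give overprovisioning factors that keep the expected backlog bounded. That added capacity can worsen an equilibrium goes back to Braess (1968) and, for queues, to Cohen and Kelly (1990). Those paradoxes concern equilibrium delay, whereas ours concerns the boundedness of a learning process.

D'Andrea et al. (2024) analyze EWA with constant rates in a fixed finite game. They use an infinite product to bound the probability of repeating a strict equilibrium, and they exploit long runs of a profile whose probability is bounded below. Both devices reappear in Lemma 12. The telescoping in Lemma 10 is related to an argument of Monderer et al. (1997) for fictitious play, and property (4.1) is a pathwise analogue of the mean-based condition of Braverman et al. (2018). Learning cycles of geometrically growing length go back to Shapley (1964).

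### 1.3 Outline

Section 2 recalls the model and Section 3 treats a single period. Section 4 contains the results on learning, and Section 5 lists open problems. The appendix constructs the polynomial bursts.

## 2 The model

There are $I\ge3$ players, and each period $t=0,1,\dots$ has $L\ge I$ service slots. Player $i$ begins period $t$ with $k^i_t\ge1$ jobs. The state is $\mathbf k_t=(k^i_t)_i$, the total number of jobs is $k_t$, and $\mathbf k_0=\mathbf 1=(1,\dots,1)$.

Given the history, the players independently choose *bids* $b^i_t\in\{1,\dots,L\}$. All jobs of player $i$ join the queue when $b^i_t$ slots remain. Thus bid $b$ is action $L-b$ in Baudin et al. (2023). We write $\mathbf L=(L,\dots,L)$.

The server handles one job per slot in order of arrival, and simultaneous jobs are ordered uniformly at random. Jobs that are unserved at the end of the period are *late*. Then $k^i_{t+1}$ is one plus the number of late jobs of $i$.

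Given a state and a profile $\mathbf b$, let $s^i(a)$ be the expected number of $i$'s jobs that are served when $i$ bids $a$ and the others bid $\mathbf b^{-i}$. The cost of this bid is
$$c^i(a)=k^i a+C_k\big(k^i-s^i(a)\big),$$
where $C_k$ is the penalty per late job when $k$ jobs are present. A subscript $t$ refers to the state and profile of period $t$.

**Definition 1 (Stability).** A strategy profile is *stable* if $\sup_t k_t<\infty$ almost surely.

**Assumption 2.** $C_k\ge 2kL$ for all $k\ge I$.

This assumption is in force throughout. It is weaker than the condition $C_k>4kL$ in the learning theorem of Baudin et al. (2023).

## 3 The one-shot game

Fix a state and a profile $\mathbf b$. Let $z^i$ be the number of jobs of players other than $i$ that have bid $L$.

**Lemma 3 (Service).**

1. At most $m$ jobs with bid at most $m$ are served. If a job with bid $a$ is late, then for some $m\ge a$ more than $m$ jobs have bids in $[a,m]$.
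2. The function $s^i$ is nondecreasing.
3. We have $s^i(L)=k^i\min\{1,L/(k^i+z^i)\}$, and $s^i(a)\le\min\{a,(L-z^i)^+\}$ for $a<L$.

*Proof.* The first assertion and part 3 follow directly from the service rule.

If a job with bid $a$ is late, let $m\ge a$ be the length of the server's final busy stretch. The $m$ jobs served in it arrived no earlier than its start and no later than the late job. Together with the late job, they give part 1.

For part 2, break ties by fixed independent uniform labels. When $i$ raises its bid, the set of predecessors of each of its jobs can only shrink, and no job arrives later. Hence none of its jobs finishes later. ∎

### 3.1 Profiles with late jobs

We compare each bid with the bid $L$. Put
$$g^i(a)=s^i(L)-s^i(a)\ge0,\qquad r^i(a)=c^i(a)-c^i(L)=C_k\,g^i(a)-k^i(L-a).$$
Call player $i$ *crowded* if $k^i+z^i>L$. An uncrowded player has $s^i(L)=k^i$.

**Lemma 4 (Crowded players).** If $i$ is crowded and $a<L$, then $r^i(a)\ge1$. If also $z^i\le L$, then $C_k\,g^i(a)\ge\frac32k(L-a)$.

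*Proof.* Let $n=k^i+z^i$ and $d=L-a$. If $z^i\le L$, Lemma 3 gives
$$g^i(a)\ge\frac{k^iL}{n}-\min\{a,L-z^i\}=\max\{d,z^i\}-\frac{z^iL}{n}\ge d\Big(1-\frac Ln\Big)\ge\frac d{L+1}.$$
Since $L\ge3$, we get $C_k\,g^i(a)\ge\frac32kd$ and $r^i(a)\ge kd/2\ge1$.

If $z^i>L$, then $g^i(a)\ge k^iL/k$, so $r^i(a)\ge k^i(2L^2-L)\ge1$. ∎

The total number of served jobs does not depend on the tie-breaking. Call the profile *wasteful* if this number is less than $\min\{k,L\}$. A period in which $k_t$ increases is wasteful.

**Lemma 5 (Joint gain from the bid $L$).** Suppose that some job is late under $\mathbf b$. Let $\boldsymbol\beta\le\mathbf b$ be a vector of bids and let $R=\sum_i r^i(\beta^i)$.

1. If $\mathbf b$ is wasteful, then $R\ge C_k/2$.
2. If $\boldsymbol\beta\ne\mathbf L$, then $R\ge1$.

*Proof.* Let $g=\sum_i g^i(\beta^i)$. Whenever $g\ge1$, we have $R\ge C_k-kL\ge C_k/2\ge1$.

By Lemma 3, $\sum_i s^i(L)\ge\min\{k,L\}$, while $\sum_i s^i(\beta^i)$ is at most the number of jobs served under $\mathbf b$. This proves part 1.

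For part 2, if all players are crowded, apply Lemma 4. If none is, then $g$ is at least the number of late jobs, so $g\ge1$.

Suppose now that $j$ is crowded and some other player is not. The total number $z$ of jobs with bid $L$ is then at most $L$. It follows that $b^j<L$ and $z^j=z$. Put $d=L-\beta^j\ge1$. There are two cases.

- Some uncrowded $i$ has $\beta^i<\beta^j$. When $i$ bids $\beta^i$, its jobs are behind those of $j$ and behind the $z^i$ jobs with bid $L$. Since $k^j+z^i+k^i\ge k^j+z>L$, one of its jobs is surely late. Hence $g\ge1$.
- Every uncrowded $i$ has $\beta^i\ge\beta^j$, so that $r^i(\beta^i)\ge-k^id$. By Lemma 4, $r^j(\beta^j)\ge\frac32kd-k^jd$, and the other crowded players contribute nonnegative terms. Hence $R\ge kd/2\ge1$. ∎

### 3.2 Profiles without late jobs

Call $\mathbf b$ *feasible* if, for every $m$, at most $m$ players bid at most $m$. Otherwise call it *overloaded*. By Lemma 3, in state $\mathbf 1$ no job is late if and only if the profile is feasible.

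**Lemma 6 (Drift toward the deadline).** Let the state be $\mathbf 1$, let $\mathbf b$ be feasible, and put $\gamma^i(a)=c^i(a)-c^i(b^i)$. Then $\gamma^i(a)\ge1$ for $a>b^i$, and $|\gamma^i(a)|\ge1$ for $a<b^i$. Moreover, $\gamma^i(a)<0$ for some $i$ and $a$.

*Proof.* If bid $a$ is surely on time, as is every $a>b^i$, then $\gamma^i(a)=a-b^i$. Otherwise it is late with probability at least $1/I$, and $\gamma^i(a)\ge C_I/I-L\ge1$.

It remains to find a lower bid that is surely on time. By feasibility, some player $j$ has $b^j\ge I$. If $b^j>I$, then $j$ can bid $I$. If $b^j=I$ and all other players bid $I-1\ge2$, then one of them can bid $1$, since the resulting profile is feasible. In the remaining case $j$ can bid $I-1$, because by Lemma 3 this bid can be late only if all $I$ players use it. ∎

## 4 Learning players

The cumulative cost and the *gap* of bid $a$ are
$$S^i_t(a)=\sum_{u<t}c^i_u(a),\qquad G^i_t(a)=S^i_t(a)-\min_{a'}S^i_t(a').$$
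A bid with gap zero is a *leader*. Under EWA with rate $\eta>0$, player $i$ bids $a$ with probability proportional to $\exp(-\eta S^i_t(a))$.

**Definition 7 (Noisy leader rule).** A strategy is a *noisy leader rule* if there are nonincreasing functions $\varphi,\psi:[0,\infty)\to(0,1]$ with $\sum_{n\ge0}\psi(n)<\infty$ such that, after every history $h_t$ and for every bid $a$,
$$\varphi\big(G^i_t(a)\big)\le\mathbb P[b^i_t=a\mid h_t]\le\psi\big(G^i_t(a)\big).$$

EWA is such a rule, with $\psi(x)=e^{-\eta x}$ and $\varphi=\psi/L$. So is following the leader after adding fresh Gaussian noise of fixed variance to each cumulative cost. Different players may use different rules. By taking minima and maxima, we may assume that $\varphi$ and $\psi$ are common to all.

**Theorem 8 (Spare capacity destabilizes).** Suppose that every player uses a noisy leader rule. Then the profile is stable if and only if $L=I$. More precisely, the following hold almost surely.

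1. If $L=I$, then from some period on all players bid $L$ and $k_t$ is constant.
2. If $L>I$, then
$$\limsup_t k_t=\infty,\qquad\liminf_t k_t=I,\qquad\limsup_T\frac1T\sum_{t<T}k_t<\infty.$$
3. If $C_k\ge ck^p$ for some $c>0$, some $p\ge1$ and all $k\ge I$, then $k_t=O(t^{1/(p+1)})$. In particular, $k_t=O(\sqrt t)$ always.

The exponent in part 3 is attained in the smallest system with spare capacity.

**Theorem 9 (Polynomial bursts).** There is $p_0$ with the following property. Let $I=3$, $L=4$ and $C_k=k^p$ with $p\ge p_0$, and let the players use EWA with any rate $\eta>0$. Then, with positive probability, $k_t\ge t^{1/(p+1)}$ for infinitely many $t$.

Theorem 9 is proved in the appendix. For Theorem 8, we first show that congestion can last forever only if all players end up bidding $L$. We then show that each visit to state $\mathbf 1$ carries a risk of a large burst, which is bounded below whatever the players have learned.

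### 4.1 Persistent congestion forces the bid $L$

For every $\varepsilon>0$ we have $\mathbb P[G^i_t(b^i_t)>\varepsilon t]\le L\psi(\varepsilon t)$, which is summable in $t$. By the Borel–Cantelli lemma,
$$E_T:=\max_i\max_{t\le T}G^i_t(b^i_t)=o(T)\quad\text{almost surely.}\tag{4.1}$$

The usual regret bound is of no help, because the learning rate is constant and the costs are unbounded. Instead of the bid actually made, we evaluate the lowest bid still to come.

**Lemma 10 (Lowest future bid).** Fix $T$, and for $t<T$ let $\beta^i_t=\min_{t<u\le T}b^i_u$. Then
$$\sum_{t<T}r^i_t(\beta^i_t)\le LE_T,$$
and $\beta^i_t\le b^i_t$ for all but at most $L$ periods $t<T$.

*Proof.* The sequence $\beta^i_t$ is nondecreasing. Let it take the values $v_1<\dots<v_m$ on the intervals $[\tau_{j-1},\tau_j)$, where $\tau_0=0$ and $\tau_m=T$. Then $b^i_{\tau_j}=v_j$ for $1\le j\le m$. With $v_{m+1}=L$,
$$\sum_{t<T}r^i_t(\beta^i_t)=\sum_{j=1}^m\big(S^i_{\tau_j}(v_j)-S^i_{\tau_{j-1}}(v_j)\big)-S^i_T(L)=\sum_{j=1}^m\big(S^i_{\tau_j}(v_j)-S^i_{\tau_j}(v_{j+1})\big)\le mE_T.$$
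If $b^i_t<\beta^i_t$, then $t$ is the last period up to $T$ in which $i$ uses the bid $b^i_t$. This happens at most once for each bid. ∎

**Lemma 11 (Returns).** Almost surely:

1. the bound in part 3 of Theorem 8 holds;
2. the sum of $k_t$ over the wasteful periods $t<T$ is $O(T)$;
3. either $\mathbf b_t=\mathbf L$ for all large $t$, or $\mathbf k_t=\mathbf 1$ infinitely often.

*Proof.* Fix a path that satisfies (4.1), and fix $T$. Let $R_t=\sum_i r^i_t(\beta^i_t)$ and $M_T=\max_{t\le T}k_t$. Let $Q_T$ be the number of periods $t<T$ without late jobs. Let $\mathcal T$ be the set of periods $t<T$ that have a late job and satisfy $\boldsymbol\beta_t\le\mathbf b_t$. By Lemma 10, it omits at most $IL$ periods with late jobs.

We always have $R_t\ge-Lk_t$, and a period without late jobs has $k_t\le L$. Lemma 10 therefore gives
$$\sum_{t\in\mathcal T}R_t\le IL\,E_T+L^2Q_T+IL^2M_T.\tag{4.2}$$
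All terms on the left are nonnegative, by Lemma 5 and because $R_t=0$ when $\boldsymbol\beta_t=\mathbf L$. Part 1 of that lemma then yields
$$\sum_{t\in\mathcal T,\ t\text{ wasteful}}C_{k_t}=O(T+M_T).\tag{4.3}$$

The total $k_t$ rises by less than $I$ per period. So if $M_T\ge2I$, at least $M_T/(2I)-1$ periods $t<T$ satisfy $k_{t+1}>k_t\ge M_T/2$. These periods are wasteful, and (4.3) gives
$$\Big(\frac{M_T}{2I}-1-IL\Big)\,c\Big(\frac{M_T}2\Big)^p\le O(T+M_T).$$
Hence $M_T=O(T^{1/(p+1)})$, which is part 1. By Assumption 2 we may always take $p=1$, so $M_T=o(T)$. Part 2 follows from (4.3), since $k_t\le C_{k_t}$ and the omitted periods contribute at most $ILM_T$.

For part 3, suppose that state $\mathbf 1$ is visited finitely often, so that $Q_T$ is bounded. If $\mathbf b_T\ne\mathbf L$, then $\boldsymbol\beta_t\ne\mathbf L$ for every $t<T$. By Lemma 5, the left side of (4.2) is then at least $T-Q_T-IL$. The right side is $o(T)$, so this can happen for only finitely many $T$. ∎

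### 4.2 A cleared backlog leads to a burst

**Lemma 12 (Uniform risk of a burst).** For every integer $K\ge1$ there is $\delta_K>0$ such that, after every history ending in state $\mathbf 1$, the number of jobs later exceeds $K$ with conditional probability at least $\delta_K$.

*Proof.* Let $\mathbf b$ be a profile of current leaders. Suppose first that it is feasible.

If $\mathbf b$ is played $u$ times in a row, the state remains $\mathbf 1$, and $S^i(a)-S^i(b^i)$ becomes $G^i(a)+u\gamma^i(a)$. Here $G^i$ is the initial gap and $\gamma^i$ is as in Lemma 6. Some $\gamma^i(a)$ is negative, so there is a first $n\ge1$ such that, after $n$ repetitions, $\mathbf b$ is no longer a profile of leaders.

For $0\le u<n$ and $a\ne b^i$, the gap of $a$ after $u$ repetitions is at least $\min\{u,n-1-u\}$. Indeed, it is an affine function of $u$, nonnegative on $[0,n-1]$, whose slope has absolute value at least one. Put
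$$\pi_v=\max\{\varphi(0),\,1-L\psi(v)\}^I.$$
The probability of the $n$ repetitions is at least
$$\prod_{u=0}^{n-1}\pi_{\min\{u,n-1-u\}}\ge\rho:=\prod_{v\ge0}\pi_v^2.$$
We have $\rho>0$ because $\psi$ is summable, and $\rho$ depends neither on $n$ nor on the history.

After these repetitions, every bid above $b^i$ has a strictly larger cumulative cost than $b^i$. Any new profile of leaders $\mathbf b'$ therefore satisfies $\mathbf b'\le\mathbf b$ and $\mathbf b'\ne\mathbf b$. If it is feasible, we repeat the argument. The sum of the bids decreases each time. So, with probability at least $\rho^{IL}$, we reach a period in state $\mathbf 1$ with an overloaded profile of leaders.

In that profile there are, for some $m$, more than $m$ players who bid at most $m$. Each time the profile is played, their total number of jobs increases, whatever the state. After $K$ repetitions there are more than $K$ jobs.

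Let $B$ bound all costs in states with at most $I(K+1)$ jobs. During the $K$ repetitions, the repeated bids have gaps at most $KB$. We can thus take $\delta_K=\rho^{IL}\varphi(KB)^{IK}$. ∎

### 4.3 The global queue

*Proof of Theorem 8.* Part 3 is in Lemma 11.

Let $A_K=\{\sup_t k_t>K\}$. By Lévy's zero–one law, $\mathbb P[A_K\mid h_t]$ converges almost surely to the indicator of $A_K$. By Lemma 12, it is at least $\delta_K$ whenever $\mathbf k_t=\mathbf 1$. Hence, almost surely,
$$\mathbf k_t=\mathbf 1\text{ infinitely often}\quad\Longrightarrow\quad\sup_t k_t=\infty.\tag{4.4}$$

Let $L=I$. Then $k_t$ is nondecreasing, so infinitely many visits to $\mathbf 1$ would force $k_t=I$ for all $t$, contradicting (4.4). By Lemma 11, eventually $\mathbf b_t=\mathbf L$. From then on exactly $I$ jobs are served per period, and $k_t$ is constant.

Let $L>I$. Under the profile $\mathbf L$, the total decreases until it equals $I$. So both alternatives of Lemma 11 give infinitely many visits to $\mathbf 1$, and (4.4) gives $\limsup_t k_t=\infty$.

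It remains to bound the time average. In a wasteful period, $k_{t+1}^2-k_t^2\le3Ik_t$. In any other period, either $k_{t+1}\le k_t\le L$ or $k_{t+1}\le k_t-1$. In all cases,
$$k_t\le L+k_t^2-k_{t+1}^2+(3I+1)\,k_t\,\mathbb 1\{t\text{ is wasteful}\}.$$
Summing over $t<T$ and using part 2 of Lemma 11 gives $\sum_{t<T}k_t=O(T)$. ∎

### 4.4 One bit of state restores stability

Call a period *heavy* for player $i$ if $k^i_t\ge I$.

**Proposition 13 (Two levels suffice).** Suppose that each player, in its heavy periods, applies a noisy leader rule to the costs accumulated in its heavy periods only. Then the profile is stable for every $L\ge I$, whatever the players do in the other periods.

*Proof.* In a heavy period, every $a<I$ has $r^i(a)\ge1$. For a crowded player this is Lemma 4. For an uncrowded player it follows from $g^i(a)\ge k^i-a\ge1$.

After $n$ heavy periods, each such bid therefore has gap at least $n$. By the Borel–Cantelli lemma, there is almost surely a period $t_0$ from which all bids made in heavy periods are at least $I$.

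If $t\ge t_0$ and $k_t>I(I-1)$, some player sends at least $I$ jobs with at least $I$ slots remaining, so $k_{t+1}\le k_t$. Hence $k_t\le\max\{k_{t_0},I^2\}$ for all $t\ge t_0$. ∎

## 5 Conclusions

Ordinary exponential weights keeps the backlog bounded at full load and at no smaller load. We close with two questions that our arguments do not settle.

**Size of the bursts.** Theorem 9 covers $(I,L)=(3,4)$ and large $p$, and it holds with positive probability. We do not know whether polynomial bursts occur almost surely, or whether the order $\sqrt t$ is attained under a linear penalty.

**Decreasing learning rates.** Lemma 11 uses only (4.1). So stability for $L=I$ and the upper bounds of Theorem 8 also hold for follow-the-leader and for EWA with rate $t^{-1/2}$. The proof of Lemma 12 does not cover these algorithms.

## A Proof of the polynomial burst theorem

We exhibit a cycle that contains a burst and reproduces itself at a larger scale, with the roles of the players permuted.

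Let $C=C_3=3^p$. We first fix $p$ large, and then take the scale $T$ large in terms of $p$ and $\eta$. Constants in $O(\cdot)$ are absolute, and $X\approx Y$ means $X-Y=O(T/p)$.

We track the nine *differences* $D^i_a=S^i(a+1)-S^i(a)$, for $a=1,2,3$. In one period, $D^i_a$ changes by
$$k^i-k^p\big(s^i(a+1)-s^i(a)\big).\tag{A.1}$$
In state $\mathbf 1$, the changes of $(D^i_1,D^i_2,D^i_3)$ are as follows.

| Profile | Player 1 | Player 2 | Player 3 |
|---|---|---|---|
| $(3,2,2)$ | $(1-\frac{2C}3,\ 1-\frac C3,\ 1)$ | $(1,1,1)$ | $(1,1,1)$ |
| $(3,2,1)$ | $(1-\frac C2,\ 1,\ 1)$ | $(1-\frac C2,\ 1,\ 1)$ | $(1,1,1)$ |

Call a period $t$ *ready at scale $T$* if $t\le T$, the state is $\mathbf 1$, and, after renaming the players:

- $D^1_2=-T$ and $D^1_1\in[-3T,-T]$;
- $-D^2_1$ and the remaining six differences lie in $[\sqrt T,\,T/p]$.

**Claim 14.** Suppose that a period is ready at scale $T$. With conditional probability at least $1-5T^{-1/(3p+3)}$, it is followed by a period $t$ with $k_t^{p+1}\ge t$, and then by a period that is ready at a scale $T'\ge2T$.

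*Proof of Theorem 9.* Starting from period $0$, play $(3,2,2)$ for $U$ periods and then $(3,2,1)$ for $\lceil4U/C\rceil$ periods. This history has positive probability. By the table, for large $U$ it ends in a ready period, at a scale that tends to infinity with $U$.

Now apply Claim 14 repeatedly. The scales grow geometrically, so for large $U$ the failure probabilities sum to less than one. ∎

*Proof of Claim 14.* Let $\lambda=(\log T)^2$. Except with probability $O(CTe^{-\eta\lambda})$, no bid with gap above $\lambda$ is used in the next $CT$ periods. We work on this event, on which
$$D^i_a<-\lambda\text{ excludes the bid }a,\qquad D^i_a>\lambda\text{ excludes the bid }a+1.\tag{A.2}$$

**Step 1: the calm.** By (A.2), the profile is $(3,2,1)$ until $D^1_2$ reaches $-\lambda$. During the next $O(\lambda)$ periods player 1 may bid $2$ or $3$, and $D^1_2$ still rises by one per period, until it exceeds $\lambda$. In these periods only player 3 can be late, and every difference changes by $o(T)$. At this point
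$$D^1_2=O(\lambda),\qquad D^1_1,\,D^2_1=-\frac{CT}2+O(T),\qquad D^2_1-D^1_1\ge T-O(T/p),$$
and the other six differences are $\approx T$.

**Step 2: the rise.** The profile is now $(2,2,1)$. Players 1 and 2 are served, and player 3 accumulates one job per period. For $j=1,2$, the differences $D^j_2$ and $D^j_3$ rise by one per period. For player 3,
$$\big(s^3(1),\dots,s^3(4)\big)=(0,2,3,4)+O(1/k).$$
Hence the profile persists until $D^3_1$ falls to $\lambda$ or below. By then the sum of $k_t^p$ over this step is $\approx T/2$, and $D^3_2\approx D^3_3\approx T/2$. In that period or the next, player 3 bids $2$.

Let $N$ be the total number of jobs after this play of $(2,2,2)$. Then
$$\frac{N^{p+1}}{p+1}\approx\frac T2,\qquad n:=\frac T{N^p}=O(N/p).\tag{A.3}$$
The current period is at most $3T\le N^{p+1}$, so this is the required burst.

The play of $(2,2,2)$ sends $D^3_1$ below $-N^p/2$. It does the same to $D^1_2$, which was $O(N)$, because $s^1(3)-s^1(2)=1-O(1/N)$. The next profile is therefore $(3,2,2)$.

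**Step 3: the plateau.** Steps 3 and 4 last $O(N)$ periods. Over them, the first term of (A.1) contributes $O(N^2)=o(N^p)$, and the second term is nonpositive. So a difference that is below $-N^p/2$ stays below $-\lambda$ until the end of Step 4.

The plateau has three phases. Three jobs are served in each of its periods, so $k=N$. The next table gives $(s^i(2),s^i(3),s^i(4))$ and the duration of each phase, up to errors $O(1/p)$. Here $\sigma=3k^1/(k^1+k^2)$.

| Profile | Player 1 | Player 2 | Player 3 | Duration$/n$ |
|---|---|---|---|---|
| $(3,2,2)$ | $(0,1,1)$ | $(0,3,4)$ | $(2,3,4)$ | $1/3$ |
| $(3,3,2)$ | $(0,\sigma,\le4)$ | $(0,3-\sigma,\le4)$ | $(0,3,4)$ | $1/18$ |
| $(3,3,3)$ | $(0,0,\le4)$ | $(0,0,\le4)$ | $(0,3,4)$ | $1/9$ |

By (A.1) and $nN^p=T$, the pairs $(D^i_2,D^i_3)/T$ then evolve as follows, again up to $O(1/p)$.

| End of | Player 1 | Player 2 | Player 3 |
|---|---|---|---|
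| Step 2 | $(0,\ 1)$ | $(1,\ 1)$ | $(\frac12,\ \frac12)$ |
| $(3,2,2)$ | $(-\frac13,\ 1)$ | $(0,\ \frac23)$ | $(\frac16,\ \frac16)$ |
| $(3,3,2)$ | $(\ge-\frac{11}{30},\ \ge\frac79)$ | $(\ge-\frac16,\ \ge\frac{26}{45})$ | $(0,\ \frac19)$ |
| $(3,3,3)$ | $(\ge-\frac{11}{30},\ \ge\frac13)$ | $(\ge-\frac16,\ \ge\frac2{15})$ | $(-\frac13,\ 0)$ |

We verify the two tables phase by phase. For the first $n$ periods of the plateau, $k^1+k^2\le2n+4=O(N/p)$. So player 3 holds all but a fraction $O(1/p)$ of the jobs in any tie that involves it.

In the first phase, player 1 holds one job from the second period on, and player 2 receives expected service $O(1/p)$ per period. Apply Doob's maximal inequality to player 2's cumulative service minus the sum of its conditional expectations. Except with probability $4N^{-1/3}$, after $u\le n$ periods of this phase,
$$k^2=u\big(1-O(1/p)\big)+O(N^{2/3}).$$
We work on this event too. Then $k^2\ge p$ after $o(n)$ periods. These initial periods contribute $o(T)$, and afterwards the first row of services is valid. The phase ends when $D^2_2$ reaches $\lambda$, at which time $k^2=n/3+O(n/p)$.

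In the other two phases, $k^1+k^2$ falls by at most one per period. It thus stays above $n/7$, which gives $s^3(2)=0$. Since $k^1$ rises by at most one per period, throughout the second phase
$$\sigma\le3\cdot\frac{1/18}{1/3-1/18}+O(1/p)=\frac35+O(1/p).$$
This gives the bounds for players 1 and 2. The second phase ends when $D^3_2$ reaches $\lambda$, and the third when $D^3_3$ does.

At each of the three transitions, the difference concerned is falling by more than $2N^p/3$ per period. Its owner therefore raises its bid in that period or the next, and does not go back. The second table shows that no other positive difference reaches $\lambda$ first.

**Step 4: the drain.** The profile is now $(3,3,4)$, which serves four jobs per period as long as $k\ge4$. After $u$ periods, $k=N-u$ and $k^j\le u+O(N/p)$ for $j=1,2$. For $u\le N/4$ we also have $k^3\ge N/5$, and so
$$s^j(4)\le4k^j/k^3=O(1/p+u/N).$$
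The bound $s^j(4)=O(1/p+u/N)$ is trivial for $u>N/4$. By Lemma 3 and (A.3), the differences of players 1 and 2 change in total by
$$O\Big(N^2+\sum_{u\le N}(N-u)^p\Big(\frac1p+\frac uN\Big)\Big)=O\Big(\frac{N^{p+1}}{p^2}\Big)=O(T/p).$$
Hence $D^1_3$ and $D^2_3$ stay above $\lambda$, and the profile persists until the state is $\mathbf 1$.

For $u\le N/4$ we have $s^3(4)-s^3(a)\ge4-a$, and $\sum_{u\le N/4}(N-u)^p\approx T/2$. At the end of the drain, therefore,
$$S^3(a)-S^3(4)\ge(4-a)\frac T2-O(T/p),\qquad D^1_2,\,D^2_2\ge-\frac{11}{30}T-O(T/p).\tag{A.4}$$

Over Steps 2–4, every difference changed by $O(T)$. The difference $D^2_1$ fell by at most $T/2+O(T/p)$ in Step 2, where $k^2=1$. It fell by $O(T/p)$ afterwards, by the bounds on $s^2(2)$ and $s^2(4)$. The difference $D^1_1$ rose by at most $o(T)$. Hence
$$D^2_1-D^1_1\ge T/3.\tag{A.5}$$

**Step 5: the new roles.** Suppose that players 1 and 2 bid at least $2$ and player 3 bids at least $3$. Then the state stays $\mathbf 1$, and every unilateral deviation of player 1 or 2 is on time. So all differences of these two players rise by one per period, while $S^3(a)-S^3(4)$ falls by at most $4-a$ per period.

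By (A.4), player 3 keeps bidding $4$ for $\lceil2T/5\rceil$ periods, and by then players 1 and 2 both bid $2$. From that time, the differences of player 3 change by $(1-\frac{2C}3,\,1-\frac C3,\,1)$ per period. Its bids $1$ and $2$ lose ground against the bid $4$, so it bids $3$ or $4$. After $O(T)$ periods it bids only $3$.

This regime lasts $CT/2+O(T)$ periods, until $D^2_1$ reaches $-\lambda$. By (A.5), $D^1_1$ is then still far below $-\lambda$. During the next $O(\lambda)$ periods the profile is $(2,2,3)$ or $(2,1,3)$, and $D^2_1$ rises by one per period until it exceeds $\lambda$. The profile is then $(2,1,3)$.

After $\lceil T\rceil$ further periods of this profile, the time is at most $CT$, and
$$T':=-D^3_2=\frac{C^2T}6+O(CT),\qquad D^3_1=-2T'+O(CT).$$
Moreover, $-D^1_1$ and the remaining six differences lie in $[T,2CT]$. Since $C=3^p$ and $T$ is large, this interval is contained in $[\sqrt{T'},\,T'/p]$, and $T'\ge CT$.

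After renaming players $3,1,2$ as $1,2,3$, the period is ready at scale $T'$. Since $N\ge T^{1/(p+1)}$, the two excluded events have total probability at most $5T^{-1/(3p+3)}$. ∎
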